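\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\inp}{\mathsf{input}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\call}{\mathsf{call}}
\newcommand{\ret}{\mathsf{return}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\eow}{\mathord{\dashv}}

\begin{document}

\title{Computability of Agentic Systems via Recursive Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Quest Graph framework of Viriyasuthee places finite-context agents in the formal language hierarchy. A language model alone is a finite automaton, hierarchical reasoning gives a pushdown automaton, and either free graph traversal or stateful retrieval gives a Turing machine. We give a simpler proof of this classification. A single agent with three rules executes any recursive program over finite data. Deterministic pushdown automata and Turing machines then each need a program of a few lines. This replaces the original constructions for deterministic hierarchical reasoning and for retrieval, and lowers their context size from four to three.
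\end{abstract}

\section{Introduction}

An agentic system couples a language model (LM) to a memory of which the model sees only a bounded part. \citet{v26} showed that the rules for accessing this memory determine the computational power of the system, as summarized in Table~\ref{tab:summary}. We reprove the whole classification.

Much of the original proof goes into two simulations on trees whose completed nodes can never be revisited. The simulation of a deterministic pushdown automaton (DPDA) uses three node types and a termination signal. The simulation of a Turing machine (TM) uses four node types, a case analysis for the nodes that take the focus, the termination signal, and a second agent to load the tape.

We deal with the restrictions of the tree once. Each node executes one instruction of a program: its first child obtains the value of that instruction, and its second child runs the rest of the procedure. If references record the recursion depth, retrieval gives a procedure the value last returned one level below it. A TM then needs only one procedure, which runs at depth $j$ while the head is on cell $j$. Moving right is a call, moving left is a return, and \emph{the returned value is itself the write to the tape}. No write nodes, loading agent or termination signal are needed.

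The ingredients have earlier sources. The correspondence between recursion over finite data and pushdown automata is classical \citep{hmu,alur}, as is the replacement of loops by tail calls \citep{steele}. The replica nodes of \citet{v26} are tail calls in two special situations, and that paper already divides the tape between the stack and the references. Our arguments for LMs, unrestricted Quest Graphs, context-free grammars and the upper bounds are condensed versions of its arguments. Our contribution is Lemmas~\ref{lem:agent} and~\ref{lem:last} and the two simulations built on them. Related results concern other memory interfaces: associative or rewritable memory \citep{schuurmans,qiao}, transcripts that can be popped \citep{salishev}, and recursive calls whose context grows with the input \citep{yang}.

\begin{table}[ht]
\centering
\begin{tabular}{lllcc}
\toprule
Languages & Automata & Agentic systems & Original $C$ & $C$ here\\
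\midrule
Unrestricted & TM & Quest Graph & 2 & 2\\
Unrestricted & TM & RQDP, NRQDP & 4 & 3\\
Context-free & PDA & NFQDP & 3 & 3\\
Deterministic context-free & DPDA & FQDP & 4 & 3\\
Regular & Finite automaton & LM & 2 & 2\\
\bottomrule
\end{tabular}
\caption{The classification, with the context size $C$ used to simulate each automaton.}
\label{tab:summary}
\end{table}

We use the following conventions. An input $w\in\Sigma^*$ is presented as the stream $w\eow\eow\cdots$, where $\eow\notin\Sigma$ is also the blank tape symbol. A halting run has a result in a finite set, and certain results are accepting. Two models are \emph{equivalent} if they accept the same languages. A pushdown automaton (PDA) halts when its stack is empty. A TM has cells $1,2,\ldots$ and halts when it moves left from cell~$1$. In both cases the result is the final state.

These conventions give the usual language classes. A halting state can be made to clear the stack or run left, and a one-way tape is no restriction \citep{hmu}. The end marker is harmless because $K\eow$ is regular, context-free or deterministic context-free exactly when the language $K$ is \citep{hmu,gg}.

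\section{Language Models with Finite Context}

An \textit{\textbf{LM}} has a window of $C$ tokens from a finite vocabulary. The window determines its next action, which is to append a generated token, append the next input symbol, or halt with a result. Appending a token drops the oldest one.

\begin{thm}\label{thm:lm}
LMs are equivalent to finite automata, and $C=2$ suffices.
\end{thm}

The proof is in Appendix~\ref{app:lm}. The remaining models give the finite decision rule an external memory.

\section{Quest Graphs}

\subsection{Definitions}

A \textit{\textbf{Quest Graph}} is a finite undirected graph with a \textit{\textbf{focus}} node. Each node is labeled with a fixed \textit{\textbf{goal}} in $\mathcal G$ and a changeable \textit{\textbf{response}} in $\mathcal R$, where both sets are finite. The \textit{\textbf{local context}} lists the labels of the focus and its neighbors. If there are more than $C$ neighbors, a computable rule selects $C$ of them. An \textit{\textbf{agent}} is a function from local contexts to actions. It may \emph{discover} a node with a chosen label and join it to chosen nodes of the context, \emph{respond} at the focus and then move to a neighbor or stay, or \emph{stop}. The input is written along a path in the initial graph, and the result is read from the final context.

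\subsection{Turing Completeness}

\begin{thm}\label{thm:qg}
Quest Graphs are equivalent to TMs, and every TM can be simulated with $C=2$.
\end{thm}

Each cell stores the last transition made there. The head must come back to a cell from the side to which it left, so the stored direction shows which neighbor holds the current state. This device is from \citet{v26}, and \citet{arul} studied an earlier stateless machine. The proof is in Appendix~\ref{app:qg}.

\section{Quest Decision Processes}

A \textit{\textbf{Finite Quest Decision Process}} (FQDP) grows an ordered tree from a root with a fixed goal. A node may have at most $C-1$ children, and the agent sees the focus, its parent and its children. (An agent that sees only some of these is a special case.) There are two special responses: $\varepsilon$ for an incomplete node, such as the initial root, and the parent mark $\pi$. The actions are as follows.
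\begin{itemize}
\item \emph{Discover input} adds a child whose response is the next input symbol.
\item \emph{Discover sub-quest} adds a child with response $\varepsilon$, marks the focus with $\pi$, and moves to the child.
\item \emph{Complete} writes a response $r\notin\{\varepsilon,\pi\}$ and moves to the parent. At the root, the run instead stops with result $r$.
\end{itemize}
The agent chooses the goal of each new node.

\begin{thm}\label{thm:fqdp}
FQDPs are equivalent to DPDAs, and $C=3$ suffices.
\end{thm}

The path from the root to the focus is a stack. Conversely, an FQDP can run a recursive procedure that follows a DPDA until its top symbol has been removed. The proof is in Appendix~\ref{app:fqdp}.

\subsection{Non-deterministic Processes}

In a \textit{\textbf{non-deterministic FQDP}} (NFQDP), discovering a sub-quest only creates it. A separate action, \emph{pursue}, marks the focus with $\pi$ and moves to an incomplete child sub-quest. A node can be completed only when all its child sub-quests are complete.

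A run may start at the root of any finite \textit{\textbf{pre-built tree}} that respects the child limit. Its non-root nodes are input leaves or incomplete sub-quests, with goals in a designated set $\mathcal G_0\subseteq\mathcal G$. The input leaves of a node count as read, in order, when that node first receives the focus, and they must agree with the input stream. A word is accepted if some pre-built tree gives an accepting run. This condition is implicit in \citet{v26}, whose simulating PDA guesses the tree.

\begin{thm}\label{thm:nfqdp}
NFQDPs are equivalent to PDAs, and $C=3$ suffices.
\end{thm}

The proof, in Appendix~\ref{app:nfqdp}, uses the pre-built tree as a candidate parse tree.

\section{Reference-Augmented Processes}

A \textit{\textbf{reference-augmented FQDP}} (RQDP) gives each node a \textit{\textbf{reference}} in a set $\mathcal T$, hidden from the agent. The root has a fixed reference. A child with goal $g$ of a node with reference $\xi$ receives the reference $\tau(\xi,g)$, where $\tau$ is computable and equality of references is decidable. There is one new action.
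\begin{itemize}
\item \emph{Retrieve} adds a child with a chosen goal. Its response is copied from the most recently updated earlier node with the same reference, or is $\varepsilon$ if there is none. The focus does not move.
\end{itemize}
Adding this mechanism to an NFQDP gives an \textit{\textbf{NRQDP}}.

\subsection{Computability with References}

\begin{thm}\label{thm:rqdp}
RQDPs and NRQDPs are equivalent to TMs. Every TM can be simulated with $C=3$, $\mathcal T=\mathbb Z^+$ and $\tau(\xi,g)\in\{\xi,\xi+1\}$. RQDPs with finitely many references are equivalent to DPDAs.
\end{thm}

As in the original construction, references are only kept or incremented. The last assertion covers stateless retrieval, in which $\tau$ depends on the goal alone. The proof is in Appendix~\ref{app:rqdp}.

\section{Conclusion}

Two children per node are enough to run recursive programs over finite data. Such programs simulate DPDAs, and they simulate TMs once they can recall the value last returned at the next depth. One child per node is not enough, since the tree is then a path and contains at most one input node. We have treated the computability classification only. The running-time estimates for computation graphs in \citet{v26} are separate results.

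\section{Declaration of LM Usage}

This paper was written by an AI language model.

\appendix

\section{Computability of Quest Graphs}\label{app:qg}

\begin{proof}[Proof of Theorem~\ref{thm:qg}]
A TM can store the graph and carry out each action.

Conversely, take a TM with start state $s_0$ and transitions $\delta(s,a)=(s',a',d)$, where $d\in\{L,R\}$. Use a path with nodes $0,\ldots,|w|+1$ and focus $1$. Node $0$ has a distinguished goal and response $(s_0,\eow,R)$. Node $j\ge1$ has response $(s_0,a_j,L)$, where $a_j$ is the $j$th symbol of $w\eow$. The agent applies the first rule that fits.
\begin{enumerate}
\item At node $0$, stop. The result is the state held by its neighbor.
\item If the focus has only one neighbor, attach to the focus a new node with response $(s_0,\eow,L)$.
\item If the focus holds $(\cdot,a,d)$, take the state $s$ from the neighbor on side $d$, respond with $\delta(s,a)$, and move in the direction just written.
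\end{enumerate}
Nodes left of the focus always hold $R$ and nodes right of it hold $L$, which lets the agent tell the sides apart. It follows that after rule~3 the new focus points back at the old one, which holds the new state. Initially the focus points at node $0$, which holds $s_0$. So each use of rule~3 is the next move of the TM, and the agent stops exactly when the TM halts.
\end{proof}

\section{Computability of Quest Decision Processes}\label{app:fqdp}

\begin{lem}\label{lem:stack}
A DPDA can simulate any FQDP.
\end{lem}

\begin{proof}
The focus never returns to a completed node. It therefore suffices to keep the local context of the focus in the state, and the contexts of its ancestors on the stack above a bottom symbol. To discover input, read a symbol and add it to the context. To descend, push the updated context together with the position of the child, and pass to the child's context. To complete, pop the parent's context and enter the response at the recorded position. Completing the root pops the bottom symbol.
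\end{proof}

A \textit{\textbf{program}} has a finite set of control points, a starting point $p_0$, and a finite set of values other than $\varepsilon$ and $\pi$. Each control point $p$ carries one instruction:
\[
\ret\ r,\qquad \inp,\qquad\text{or}\qquad \call\ q .
\]
The first ends the current invocation with value $r$. The other two produce a value $x$, namely the next input symbol or the value returned by a new invocation started at $q$. Execution then continues at a control point $\nxt(p,x)$. The result of the program is the value returned by its initial invocation.

We write programs as pseudocode with finite-valued local variables. A control point is then a position in the code together with the values of those variables, and assignments and tests are absorbed into the choice of the next control point.

\begin{lem}\label{lem:agent}
Every program is executed by an FQDP with $C=3$.
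\end{lem}

\begin{proof}
Each control point $p$ gives two goals, $p$ and $p^+$, where the superscript marks the start of a call. Input nodes have the goal $\inp$, and the root has the goal $p_0$. At a node with goal $p$ or $p^+$, the agent looks at the children.
\begin{center}
\begin{tabular}{cll}
\toprule
Rule & Children & Action\\
\midrule
0 & none & execute $p$: complete with $r$, discover input, or discover sub-quest $q^+$\\
1 & one, with response $x$ & discover sub-quest $\nxt(p,x)$\\
2 & two & complete with the response of the second child\\
\bottomrule
\end{tabular}
\end{center}
A \emph{chain} is a sequence of nodes, each the second child of the one before. We claim that before each instruction the focus is childless, and the path from the root to the focus consists of one chain for each active invocation. Each chain lists the control points reached by its invocation, and the next chain starts at the first child of its last node.

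This holds initially. For $\inp$, rules 0 and 1 extend the last chain by $\nxt(p,x)$. For $\call\ q$, rule~0 starts a new chain. For $\ret\ r$, rules 0 and 2 complete every node of the last chain with $r$, from the bottom up. If the top node is the root, the run stops with result $r$. Otherwise it is the only child of the calling node, and rule~1 resumes the caller with the value $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fqdp}]
By the two lemmas, it remains to write a DPDA as a program. Send missing moves to a rejecting state that clears the stack. Then each pair $(s,Z)$ of a state and a top symbol has either a silent move $\delta(s,Z)$, or a move $\delta(s,a,Z)$ for every input symbol $a$. A move gives a new state and replaces $Z$ by a word $Y_1\cdots Y_k$, with $k\ge0$ and $Y_1$ on top. Run the following procedure on the initial state and stack symbol.
\begin{tabbing}
\qquad\=\quad\=\kill
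\>$\mathrm{Pop}(s,Z)$:\\
\>\>$(s,Y_1\cdots Y_k)\gets\delta(s,Z)$ if this silent move exists, and $\delta(s,\inp,Z)$ otherwise\\
\>\>\textbf{for} $i=1,\ldots,k$: \ $s\gets\mathrm{Pop}(s,Y_i)$\\
\>\>\textbf{return} $s$
\end{tabbing}
Each call begins with one move of the DPDA. By induction on the calls, the stack after that move consists of the symbols $Y_i$ on which the active invocations have yet to make calls, innermost invocation first. Indeed, the next call receives the first of these symbols and the current state, so it makes the correct move and replaces that symbol by its own list. If no symbol remains, the DPDA halts and the program returns its state.
\end{proof}

\section{Computability of Non-deterministic Processes}\label{app:nfqdp}

We use two textbook facts \citep{hmu}. PDAs accept exactly the context-free languages. A context-free language without the empty word has a grammar whose rules all have the form $A\to BD$ or $A\to a$.

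\begin{proof}[Proof of Theorem~\ref{thm:nfqdp}]
To simulate an NFQDP, use the automaton of Lemma~\ref{lem:stack}, also recording which children are pre-built. Discovering a sub-quest now only extends the context, and pursuing is a descent. On first reaching a pre-built node, including the root, the automaton guesses the labels of its children and checks the input leaves against the stream. It guesses once for each node, so the guesses of a halting computation form a finite pre-built tree. Every pre-built tree can be guessed.

Conversely, let $K$ be context-free and take a grammar of the above form for $K\eow$. Allow two children per node, and let $\mathcal G_0=\mathcal G$ consist of one goal for sub-quests and one for input leaves. The agent pursues the leftmost incomplete child. If there is none, it completes with
\[
\begin{cases}
\{A: A\to a\} & \text{if the only child is an input leaf $a$,}\\
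\{A: A\to BD,\ B\in X,\ D\in Y\} & \text{if the children are two sub-quests with responses $X,Y$,}\\
\emptyset & \text{otherwise.}
\end{cases}
\]
A result is accepting if it contains the start symbol. By induction, a node's response contains $A$ exactly when its subtree can be labeled as a parse tree with root $A$. The leaves of such a tree are read from left to right. Hence $w$ is accepted exactly when some prefix of $w\eow\eow\cdots$ lies in $K\eow$, that is, when $w\in K$.
\end{proof}

\citet{v26} pre-builds all candidate trees at once and hangs them from a path. The same agent decides membership from that presentation if the path nodes, marked by a third goal, respond with the union of their children's sets.

\section{Computability of Reference-Augmented Processes}\label{app:rqdp}

Let the initial invocation of a program have depth $1$, and let a call from depth $j$ have depth $j+1$. We add an instruction $\last$. Executed at depth $j$, it produces the value most recently returned by any invocation of depth $j+1$, or $\varepsilon$ if there has been none.

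\begin{lem}\label{lem:last}
Every program with $\last$ is executed by an RQDP with $C=3$, $\mathcal T=\mathbb Z^+$ and $\tau(\xi,g)\in\{\xi,\xi+1\}$.
\end{lem}

\begin{proof}
Use the agent of Lemma~\ref{lem:agent}, letting rule~0 execute $\last$ by a retrieve action with goal $\last$. This extends the chain just as $\inp$ does, so we need only check the retrieved value.

Give the root reference $1$. Let $\tau$ add one for the goals $q^+$ and $\last$, and keep the reference otherwise. The chain and input nodes of an invocation of depth $j$ then have reference $j$, and its retrieval nodes have reference $j+1$.

Consider a retrieval at depth $j$. Earlier retrieval nodes with reference $j+1$ only repeated the latest response for that reference, so we may ignore them. All other nodes with that reference belong to invocations of depth $j+1$. These invocations have all returned, and the final update of each completed the top of its chain with its return value. The retrieved response is therefore the latest such value, or $\varepsilon$ if there is none.
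\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rqdp}]
Given a TM with start state $s_0$ and transition function $\delta$, run $\mathrm{Cell}(s_0,\varepsilon)$.
\begin{tabbing}
\qquad\=\quad\=\quad\=\kill
\>$\mathrm{Cell}(s,x)$:\\
\>\>\textbf{if} $x=\varepsilon$ \textbf{then} $a\gets\inp$ \textbf{else} $(\cdot,a)\gets x$\\
\>\>\textbf{loop}\\
\>\>\>$(s,a,d)\gets\delta(s,a)$\\
\>\>\>\textbf{if} $d=L$ \textbf{then return} $(s,a)$\\
\>\>\>$(s,\cdot)\gets\mathrm{Cell}(s,\last)$
\end{tabbing}
We claim that whenever $\delta$ is about to be applied at depth $i$, the TM is in state $s$ with its head on cell $i$, and
\begin{enumerate}
\item each cell $j\le i$ contains the variable $a$ of the active invocation of depth $j$;
\item each visited cell $j>i$ contains the symbol most recently returned at depth $j$, and nothing has been returned at the depth of an unvisited cell.
\end{enumerate}
This holds initially. A left move returns the new content of cell $i$, which transfers that cell from (1) to (2), and hands the new state to depth $i-1$. A right move onto a visited cell transfers it from (2) to (1) by means of $\last$. On an unvisited cell we have $x=\varepsilon$, and the procedure reads an input symbol. Cells are first visited in the order $1,2,\ldots$, so this symbol is the initial content of the cell. This proves the claim.

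The initial invocation returns exactly when the TM halts, and its value contains the final state. Lemma~\ref{lem:last} now gives the required RQDP. To obtain an NRQDP, take $\mathcal G_0=\emptyset$ and let the agent pursue each sub-quest as soon as it is discovered. Conversely, a TM can carry out the actions of either process, interleaving the runs on all pre-built trees in the non-deterministic case.

Finally, suppose that an RQDP has finitely many references. The DPDA of Lemma~\ref{lem:stack} can include references in its contexts and keep the latest response for each reference in its state, so it can also simulate retrieval. Every DPDA is simulated without retrieval by Theorem~\ref{thm:fqdp}.
\end{proof}

\end{document}
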